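# FINITE-RUN EFFICIENCY OF POLICY EVALUATION FROM A SINGLE SAMPLE PATH

Claude

*Autonomous unpublished manuscript*

Simulation-based policy iteration requires an estimate of the relative value function of a finite irreducible Markov chain. We study the estimator that solves Poisson's equation for the empirical transition matrix of one regenerative run. Let $t$ be the mean run length and $H$ the largest mean hitting time of the chain, and measure errors on the event that the run visits every state. We prove that, once $t$ exceeds a constant multiple of $H\log(2H)$, the largest mean squared error of a difference of relative values equals the largest Cramér–Rao bound up to a factor $1+O(\sqrt{H\log t/t})$. The constants do not depend on the chain, its size, or the rewards. On some chains, a run of order $H\log H$ is needed just to visit every state. With one more logarithmic factor in the run length, a corresponding result holds for the span of the error. Under a Lindeberg-type condition, a finite-run local minimax bound shows that the leading constant in the mean squared error cannot be improved.

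## 1. INTRODUCTION

Each step of policy iteration for an average-reward Markov decision process (MDP) calls for a solution of the *average evaluation equations* (AEE), also known as Poisson's equation. Simulation-based policy iteration (SBPI) replaces that solution by an estimate. Its user must decide how to turn a simulation into an estimate, and how long to simulate.

Cooper, Henderson, and Lewis [9] showed how fast the run lengths should grow to ensure that SBPI converges almost surely. They treated three estimators, including a ratio estimator, related to one of Cao [5], that needs only a single sample path. They proved that its mean squared error after $n$ regenerative cycles is at most $c/n$, with $c$ an unspecified function of the chain, and they closed by asking which estimator should be used.

In this article, we determine how accurate an estimate from a single path can be, and how soon that accuracy is reached. We analyze the solution of the AEE for the empirical transition matrix, which is the tabular form of least-squares temporal difference learning [2]. For a fixed chain it is a maximum likelihood estimator, and so it is asymptotically efficient. This fact says nothing about a run of given length. On a large state space, a realistic run may contain only a small fraction of the possible transitions, and the empirical matrix may then be far from the true one in every row.

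We show that the estimator is nevertheless efficient at such run lengths. Let $H$ be the largest mean hitting time. For every finite irreducible chain and every reward function, the largest mean squared error of a difference of relative values is $1+o(1)$ times the largest Cramér–Rao bound, as soon as the mean run length is large compared with $H\log(2H)$. The error is measured on the event that all states are visited, whose complement has exponentially small probability. For the uniform chain on $S$ states, the result applies after order $\log S$ visits to each state, although each row has $S$ entries. On that chain, the ratio estimator of [9] can lose a factor of $S$ even asymptotically. We also prove a matching lower bound at finite run length, provided that no single transition has too much influence on the estimate.

Several earlier articles study the efficiency of policy evaluation. Cheikhi and Russo [6] and Cheng and Weare [7] obtain central limit theorems for the empirical solution in a fixed absorbing chain. For discounted problems with independent samples from every state, Pananjady and Wainwright [15] give instance-dependent finite-sample bounds. Khamaru et al. [12] identify the local minimax risk in that model, and attain it up to logarithmic factors when the number of samples per state exceeds roughly the squared horizon. Li, Lan, and Pananjady [13] and Mou et al. [14] allow Markovian data and obtain instance-optimal leading terms in Euclidean norms, with remainders involving quantities such as the dimension, the mixing time, and the conditioning of the equations. Our remainder is a small multiple of the largest information bound itself, so the required run length does not involve the rewards. We know of no earlier result that gives the exact leading constant, uniformly over chains, at run lengths comparable to the time needed to visit all states.

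The proof combines two existing ideas. The first is to condition on the transition counts and rearrange the path. This goes back to Whittle [19], and it underlies the permuted regenerative estimators of Calvin, Glynn, and Nakayama [3,4]. Relations between Monte Carlo estimates and the empirical solution are studied by Singh and Sutton [18] and Grünewälder and Obermayer [11]. The second idea is to correct an estimate repeatedly with weighted temporal differences from independent data, as in Shi et al. [17]. We make these corrections with the ideal weights, which depend on the unknown chain, and show that conditioning on the counts returns the empirical solution up to a negligible error. The empirical solution therefore inherits the accuracy of a procedure that knows the ideal weights.

Section 2 defines the estimator and computes the information bound. Section 3 gives an example. Section 4 proves the main theorem, and Section 5 proves the lower bound. Section 6 applies the results to SBPI, and Section 7 concludes.

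## 2. THE EMPIRICAL EVALUATION EQUATIONS

Until Section 6, we fix a decision rule and suppress it from the notation. The state space $\mathbb X$ has $S\ge2$ elements. The transition matrix $P=(p(y,z))$ is irreducible, with stationary distribution $\pi$; it need not be aperiodic or reversible. The reward function is $r:\mathbb X\to\mathbb R$. Given a reference state $o$, the gain $g$ and relative value function $h$ are the unique solution of

$$h=r-g1+Ph,\qquad h(o)=0. \tag{2.1}$$

We write $\operatorname{sp}(f)=\max f-\min f$ for the span of a function and $\|Y\|_2=(EY^2)^{1/2}$ for a random variable. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Start the chain $\{X_k\}$ at $o$. Let $T_i$ be the time of its $i$th return, with $T_0=0$, and let $\tau_i=T_i-T_{i-1}$. The cycles are i.i.d. with mean length $\mu=1/\pi(o)$. We observe $n$ cycles, so the mean run length is $t=n\mu$.

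Let $N_j(y,z)$ count the transitions from $y$ to $z$ in the first $j$ cycles, and let $\Omega$ be the event that the $n$ cycles visit every state. On $\Omega$, normalizing the rows of $N_n$ gives an irreducible matrix $\hat P$. Our estimator $(\hat g,\hat h)$ is the solution of (2.1) with $\hat P$ in place of $P$. Since the path is closed, $\hat g$ is the time average of the rewards. The error that we study is

$$\mathcal E_n=(\hat h-h)1_\Omega .$$

Let $m(x,y)$ be the mean hitting time of $y$ from $x$, with $m(y,y)=0$, and put $H=\max_{x,y}m(x,y)$. We use the following standard facts [1, Chap. 2]. First,

$$(I-P)\,m(\cdot,y)=1-\frac{1_y}{\pi(y)}. \tag{2.2}$$

In particular, $1/\pi(y)\le 1+H\le2H$, so $S\le2H$ and $\mu\le2H$. Second, let $c_x=m(o,x)+m(x,o)\le 2H$ for $x\ne o$. A cycle visits $x$ with probability $\mu/c_x$, and a chain started at $x$ makes $\pi(x)c_x$ visits to $x$, on average, before reaching $o$. It follows that

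$$P(\Omega^c)\le Se^{-t/(2H)}. \tag{2.3}$$

Define $\varphi_x(y)=m(o,y)-m(x,y)$, so that $|\varphi_x|\le H$. For every function $f$,

$$\pi\varphi_x=0,\qquad \sum_y\pi(y)\varphi_x(y)(f-Pf)(y)=f(x)-f(o). \tag{2.4}$$

Indeed, regarded as functions of $x$, the two sides of each identity vanish at $o$ and, by (2.2), have the same image under $I-P$.

The temporal difference of a transition is

$$\delta(y,z)=r(y)-g+h(z)-h(y)=h(z)-Ph(y).$$

Write $\delta_k=\delta(X_k,X_{k+1})$, and set

$$\sigma^2(y)=\sum_zp(y,z)\delta(y,z)^2,\qquad s^2=\sum_y\pi(y)\sigma^2(y),$$

$$v(x,x')=\sum_y\pi(y)\sigma^2(y)\,[m(x,y)-m(x',y)]^2,\qquad v^*=\max_{x,x'}v(x,x').$$

The Cramér–Rao bound for $h(x)-h(x')$ is $v(x,x')/t$. To see this, perturb $p(y,z)$ to $p(y,z)(1+\theta a(y,z))$, where $\sum_zp(y,z)a(y,z)=0$. Differentiating (2.1) and applying (2.4), we find that the derivative of $h(x)-h(x')$ at $\theta=0$ is

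$$\sum_{y,z}\pi(y)p(y,z)\,(\varphi_x-\varphi_{x'})(y)\,\delta(y,z)\,a(y,z).$$

The Fisher information in $n$ cycles is $t\sum_{y,z}\pi(y)p(y,z)a(y,z)^2$. The ratio of the squared derivative to the information has supremum $v(x,x')/t$ over $a$.

The corresponding ideal error is the random vector

$$Z_n(x)=\frac1{n\mu}\sum_{k<T_n}\varphi_x(X_k)\delta_k .$$

Its summands are martingale differences, so for every $n$,

$$EZ_n=0,\qquad E[Z_n(x)-Z_n(x')]^2=v(x,x')/t. \tag{2.5}$$

*Remark 2.1:* Computing $\hat h$ requires solving a linear system, but only a sparse one. After each row is multiplied by its number of visits, the matrix is the Laplacian of an Eulerian multigraph with $T_n$ edges. The randomized algorithm of Cohen et al. [8] solves such systems in time linear in the number of edges, up to factors polylogarithmic in the size and the inverse accuracy.

## 3. AN EXAMPLE

In this section, we show that the choice of estimator can matter a great deal. Let $S\ge4$ be even, and let $p(y,z)=1/S$ for all $y$ and $z$. Fix $x\ne o$ and put $r(o)=r(x)=0$. Let $r=1$ on half of the remaining states and $r=-1$ on the other half. Then $g=0$, $h=r$, and $H=\mu=S$. For every pair of distinct states, the information bound is

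$$\frac{v^*}{t}=\frac{2(S-2)}{nS}.$$

Let $b_k$ be the number of visits to $x$ in the current cycle up to time $k$, let $\bar b$ be its time average, and let $L$ be the total number of visits to $x$. When $L>0$, the ratio estimator of $h(x)$ in [9, Sect. 5.3] is

$$\frac1L\sum_{k<T_n}(r(X_k)-\hat g)\,b_k=\frac1L\sum_{k<T_n}r(X_k)(b_k-\bar b).$$

Given the times of the visits to $o$ and to $x$, the rewards at all other times are independent random signs. The conditional mean squared error is therefore $L^{-2}\sum(b_k-\bar b)^2$, with the sum taken over those other times.

As $n\to\infty$, there are asymptotically $n(S-2)$ such times. The empirical distribution of $b_k$ over them tends to a geometric distribution with variance 2, and $L/n\to1$. By Fatou's lemma, the limit inferior of $n$ times the mean squared error is at least $2(S-2)$. The ratio estimator thus misses the information bound by a factor of at least $S$.

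The example also limits what can be expected from a short run. By the coupon collector's theorem, $P(\Omega)\to0$ if $S\to\infty$ and $t\le\frac12H\log H$.

## 4. THE EFFICIENCY RESULT

We now show that a constant multiple of $H\log(2H)$ suffices for every chain.

**THEOREM 4.1:** *There are absolute constants $C_0$ and $C$ such that the following holds for every irreducible chain on $S\ge2$ states, every reward function, and every reference state. Let $\varepsilon=\sqrt{H\log t/t}$.*

*1. If $t\ge C_0H\log(2H)$, then*

$$\max_x\|\mathcal E_n(x)-Z_n(x)\|_2\le C\varepsilon\sqrt{v^*/t}.$$

*Consequently, for all states $x$ and $x'$,*

$$\Big|\,\|\mathcal E_n(x)-\mathcal E_n(x')\|_2-\sqrt{v(x,x')/t}\,\Big|\le2C\varepsilon\sqrt{v^*/t}. \tag{4.1}$$

*2. If $t\ge C_0H\log(2H)\log(2S)$, then*

$$\|\operatorname{sp}(\mathcal E_n-Z_n)\|_2\le C\varepsilon\,\|\operatorname{sp}(Z_n)\|_2 .$$

If $s=0$, every observed temporal difference vanishes and $\mathcal E_n=Z_n=0$. We therefore assume that $s>0$.

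We prove the two parts together. For a random vector $Y$, put

$$|||Y|||=\max_x\|Y(x)\|_2,\quad\lambda=1\qquad\text{in part 1},$$

$$|||Y|||=\big\|\max_x|Y(x)|\big\|_2,\quad\lambda=\log(2S)\qquad\text{in part 2}.$$

Conditional expectation is a contraction in both norms. With $K=t/H$, the hypothesis reads $K/\lambda\ge C_0\log(2H)$. Since $\lambda\le2H$, we have $\log t\le2\log(2H)+\log(K/\lambda)$. By choosing $C_0$ large, we may therefore assume that

$$\frac{K}{\lambda\log t}\ \text{ exceeds any prescribed absolute constant.} \tag{4.2}$$

The same is then true of $n$, because $n\ge K/2$.

### 4.1. Estimates for Regenerative Cycles

We begin with moment bounds for one cycle, whose length we denote by $\tau$. Let $P^*$ be the time reversal of $P$. A cycle of $P$, read backward, has the law of a cycle of $P^*$.

**LEMMA 4.2:**

*1. If $f\ge0$ and $q\ge1$ is an integer, then*

$$E\Big(\sum_{k<\tau}f(X_k)\Big)^q\le q!\,\mu(2H)^{q-1}(\pi f)^q.$$

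*2. If $\pi|f|\le1$ and $|\theta|\le1/(4H)$, then*

$$E\exp\Big(\theta\Big[\sum_{k<\tau}f(X_k)-\mu\,\pi f\Big]\Big)\le e^{4\theta^2\mu H}.$$

*3. Suppose that $\sum_zp(y,z)a(y,z)=0$ for all $y$, that $|a|\le b$ on possible transitions, and that $\sum_{y,z}\pi(y)p(y,z)a(y,z)^2\le w$. If $|\theta|\le\min\{1/(2b),1/(4\sqrt{Hw})\}$, then*

$$E\exp\Big(\theta\sum_{k<\tau}a(X_k,X_{k+1})\Big)\le e^{4\theta^2\mu w}.$$

*All three statements also hold for $P^*$, with the same $H$.*

**PROOF:** From any state, the mean number of visits to $z$ before the cycle ends is at most $2H\pi(z)$. Bound the $q$th power in part 1 by $q!$ times the sum over $k_1\le\dots\le k_q$, and apply the Markov property successively. The first index contributes $\mu\,\pi f$, and each later one contributes at most $2H\pi f$. This is Kac's moment argument. Part 2 follows by expanding the exponential, since the terms of order two and higher sum to at most $4\theta^2\mu H$.

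For part 3, let $\Gamma=\sum_{k<\tau}a(X_k,X_{k+1})$ and $V=\sum_{k<\tau}\sum_zp(X_k,z)a(X_k,z)^2$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives the supermartingale bound $Ee^{2\theta\Gamma-4\theta^2V}\le1$. By the Cauchy–Schwarz inequality and part 1,

$$Ee^{\theta\Gamma}\le(Ee^{4\theta^2V})^{1/2}\le(1+8\theta^2\mu w)^{1/2}.$$

Reversing a cycle does not change its visit counts. Hence part 1, and with it parts 2 and 3, holds for $P^*$. ■

We will also use a standard consequence of the Chernoff and union bounds. If $S$ random variables satisfy $Ee^{\theta Y_x}\le e^{4\theta^2V}$ for $|\theta|\le1/b$, where $V$ and $b$ are constants, then

$$\big\|\max_x|Y_x|\big\|_2\le C\big(\sqrt{V\log(2S)}+b\log(2S)\big). \tag{4.3}$$

The next lemma controls the effect of not knowing the gain. Its proof adapts the principle that mixing is governed by the hitting times of large sets [16]. Here the size of a set is its share of the variance $s^2$.

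**LEMMA 4.3:** *For every $x$, we have $s\,\pi|\varphi_x|\le4\sqrt{v^*}$. Moreover, $s\le4\sqrt{v^*}$.*

**PROOF:** Let $\rho(y)=\pi(y)\sigma^2(y)/s^2$ and $\Theta=\sqrt{v^*}/s$. For a set $G$ with $\rho(G)\ge1/2$, define $\psi=\sum_{y\in G}\rho(y)m(\cdot,y)$. The Cauchy–Schwarz inequality gives $\operatorname{sp}(\psi)\le\Theta$, and (2.2) gives $(I-P)\psi=\rho(G)$ outside $G$. By optional stopping, the mean hitting time of $G$ is at most $2\Theta$ from every state.

Now suppose that $(I-P)u=f$, so that $\min f\le0\le\max f$. Let $u_0$ be a median of $u$ under $\rho$. Stopping on $\{u\le u_0\}$ and on $\{u\ge u_0\}$ gives

$$u_0+2\Theta\min f\le u\le u_0+2\Theta\max f.$$

Thus $\operatorname{sp}(u)\le2\Theta\operatorname{sp}(f)$. Take $f=\operatorname{sgn}\varphi_x-\pi(\operatorname{sgn}\varphi_x)$. By (2.4), $\pi|\varphi_x|=u(x)-u(o)\le4\Theta$.

Finally, (2.4) with $f=1_x$ shows that $\pi|\varphi_x|\ge1$ for $x\ne o$, which gives the second claim. ■

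Let $\sum_{(i)}$ denote summation over $T_{i-1}\le k<T_i$. For a function $f$ with $f(o)=0$, define

$$D_i=\sum_{(i)}\delta_k,\qquad \xi_i(x)=\frac1\mu\sum_{(i)}\varphi_x(X_k)\delta_k,\qquad W_i(x)=\frac1\mu\sum_{(i)}\varphi_x(X_k),$$

$$(A_if)(x)=f(x)+\frac1\mu\sum_{(i)}\varphi_x(X_k)\,[f(X_{k+1})-f(X_k)].$$

All four have mean zero, the last two by (2.4). Also, $ED_i^2=\mu s^2$, and $Z_j$ is the average of $\xi_1,\dots,\xi_j$.

**LEMMA 4.4:** *Let $\bar A$ and $\bar W$ be the averages of $A_i$ and $W_i$ over a block of $\ell$ cycles. Let $f$ be a random function, independent of the block, with $f(o)=0$. Then*

$$|||\bar Af|||\le C\sqrt{\frac{\lambda H}{\ell\mu}}\,|||f|||,\qquad s\,|||\bar W|||\le C\sqrt{\frac{\lambda H}{\ell\mu}}\,\sqrt{v^*}.$$

*These bounds hold for every $\ell\ge1$ in the first norm, and for $\ell\mu\ge\lambda H$ in the second.*

**PROOF:** The bounds for $\bar W$ follow from Lemma 4.3, parts 1 and 2 of Lemma 4.2, and (4.3).

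For $\bar A$, the coordinate $o$ vanishes, so fix $x\ne o$. Identity (2.4) says that

$$(I-P^*)\varphi_x=\frac{1_x}{\pi(x)}-\frac{1_o}{\pi(o)}. \tag{4.4}$$

Let $Y_0,\dots,Y_\tau$ be cycle $i$ read backward, and let $L_x$ be its number of visits to $x$. Summation by parts around the cycle gives

$$\sum_{(i)}\varphi_x(X_k)[f(X_{k+1})-f(X_k)]=\sum_{k<\tau}f(Y_k)[\varphi_x(Y_{k+1})-\varphi_x(Y_k)].$$

Using (4.4) and $f(o)=0$, we obtain

$$\mu(A_if)(x)=\sum_{k<\tau}f(Y_k)\,[\varphi_x(Y_{k+1})-P^*\varphi_x(Y_k)]-f(x)\Big[\frac{L_x}{\pi(x)}-\mu\Big]. \tag{4.5}$$

Given $f$, the first term is a sum of martingale differences bounded by $2H\max|f|$. Their conditional variances are $f(Y_k)^2\chi(Y_k)$, where $\chi=P^*(\varphi_x^2)-(P^*\varphi_x)^2$. By (4.4),

$$\pi\chi=\pi\big[(\varphi_x-P^*\varphi_x)(\varphi_x+P^*\varphi_x)\big]\le4H.$$

The first term of (4.5) thus has second moment at most $4H\mu\max_yEf(y)^2$. Part 1 of Lemma 4.2 gives the same bound for the second term. Given $f$, the vectors $A_if$ are independent and centered, which proves the result in the first norm.

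For the second norm, condition on $f$ and scale it so that $\max|f|=1$. Apply part 3 of Lemma 4.2 to the first term of (4.5), with $b=2H$ and $w=4H$, and apply part 2 to the second term. Sum over the block and use (4.3) on each term. ■

We next set aside an exceptional event. Let $n_0=\lceil n/2\rceil$ and $\beta=C_1\varepsilon$, where $C_1$ is an absolute constant fixed in the next proof. Let $B$ be the event that some state is visited by fewer than two of the first $n_0$ cycles, or that $|T_n-t|>\beta t$. Note that $\Omega^c\subseteq B$. All errors on $B$ will be bounded in terms of

$$\Lambda=T_n^4\Big(\sum_{k<T_n}\delta_k^2\Big)^{1/2},$$

which is a function of $N_n$.

**LEMMA 4.5:** *If $C_1$ and then $C_0$ are large enough, then $\beta\le1/2$, and*

$$\|\Lambda\|_2\le Ct^{10}s,\qquad\|\Lambda1_B\|_2\le Ct^{-3}s.$$

**PROOF:** Let $Q_i=\sum_{(i)}\delta_k^2$. From any state, the hitting time of $o$ has $q$th moment at most $q!H^q$, so its moment generating function at $1/(8H)$ is at most 2. Also, $\sigma^2(y)\le2Hs^2$ for all $y$. Applying the Markov property after each transition, and then Lemma 4.2, gives

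$$E\big[Q_ie^{\tau_i/(8H)}\big]\le4Hs^2\sum_{k\ge0}e^{(k+1)/(8H)}P(\tau_i>k)\le CH^2s^2.$$

By (4.2), $\beta\le1/2$ and $\beta t\ge C_1H\log t$. Therefore

$$E[Q_i\tau_i^8]\le CH^{10}s^2,\qquad E[Q_i\tau_i^8;\ \tau_i>\beta t/2]\le CH^{10}s^2t^{-C_1/32}. \tag{4.6}$$

Put $T'=T_n-\tau_i$. Then $T_n\le\tau_i(1+T')$, and part 2 of Lemma 4.2 with $\theta=1/t$ gives $E(1+T')^{16}\le Ct^{16}$.

Let $B_i$ be the event that $|T'-(n-1)\mu|>\beta t/2$, or that some state is visited by fewer than two of the first $n_0$ cycles when cycle $i$ is disregarded. Since $\mu\le\beta t/2$, we have $B\subseteq B_i\cup\{\tau_i>\beta t/2\}$. The pair $(T',B_i)$ is independent of cycle $i$. Furthermore,

$$P(B_i)\le2e^{-\beta^2K/64}+2Se^{-K/10}=2t^{-C_1^2/64}+2Se^{-K/10}.$$

The first term is a Chernoff bound from Lemma 4.2. For the second, split the relevant cycles into two groups of at least $n/5$ cycles each. A state visited by fewer than two cycles is missed by one of the groups.

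Using (4.6) and the Cauchy–Schwarz inequality, and summing over $i\le n\le t$, we get $E\Lambda^2\le Ct^{19}s^2$ and

$$E[\Lambda^2;B]\le Ct^{19}s^2\big(t^{-C_1/32}+\max_iP(B_i)^{1/2}\big).$$

Choose $C_1$ large, and then use (4.2). ■

### 4.2. Exchanging Parts of the Path

For a collection $\alpha$ of transitions, let $|\alpha|$ be its size and $D(\alpha)$ the sum of its temporal differences. Define

$$[\alpha,\alpha']=|\alpha|\,D(\alpha')-D(\alpha)\,|\alpha'|.$$

This bracket is antisymmetric, and additive in each argument. For collections taken from the observed transitions,

$$\big|[\alpha,\alpha']\big|\le2T_n\sum_{k<T_n}|\delta_k|\le2\Lambda/T_n^2. \tag{4.7}$$

Let $x\ne o$. The *$x$-tail* of a cycle is the part that follows its first visit to $x$, and the rest is its *head*. If the cycle misses $x$, the tail is empty. Define

$$F(x)=\big[\text{cycle }1,\ \text{the }x\text{-tail of the first of cycles }2,\dots,n_0\text{ to visit }x\big].$$

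Set $F(x)=0$ if there is no such cycle, and set $F(o)=0$. For $n_0\le j\le n$, let

$$U_j=E[F\mid N_j],\qquad\bar\tau_j=T_j/j,\qquad\bar D_j=(D_1+\dots+D_j)/j.$$

All paths with the same transition counts have the same probability. The next two lemmas use this fact to relate $U_j$ to the empirical solution and to the ideal correction.

**LEMMA 4.6:** *On $\Omega$, for every $x$,*

$$\big|\bar\tau_n(\hat h-h)(x)-U_n(x)\big|\le C\Lambda\,P(B\mid N_n).$$

*In particular, $|\hat h-h|\le C\Lambda$ on $\Omega$.*

**PROOF:** Fix $x\ne o$ and a value of $N_n$ for which $\Omega$ holds. Put $e=\bar\tau_n(\hat h-h)$. Since $\hat g-g=\bar D_n/\bar\tau_n$, the empirical equations become

$$\sum_zN_n(y,z)\,\big[\bar\tau_n\delta(y,z)-\bar D_n+e(z)-e(y)\big]=0,\qquad y\in\mathbb X. \tag{4.8}$$

A *segment* is a path that begins and ends in $\{o,x\}$ and avoids that set in between. An *arrangement* is an ordered list of segments beginning at $o$, together with an ordered list of segments beginning at $x$, whose combined counts are $N_n$. Let $P^\circ$ be the uniform distribution on arrangements. We may give the $T_n$ transitions distinct labels, since every arrangement has the same number of labelings.

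Let $M$ be the number of segments from $x$ to $o$. Counting arrivals at $x$ shows that $M$ is also the number of segments from $o$ to $x$. Let $\alpha$ be the collection of transitions in the $x$-list, and put

$$Y=\frac1n[\text{all transitions},\alpha]=\sum_{(y,z)\in\alpha}\big(\bar\tau_n\delta(y,z)-\bar D_n\big).$$

Suppose that two given transitions leave the same state $y\notin\{o,x\}$ and lie in different segments. Exchange the final parts of those segments, starting with the two transitions. This gives another arrangement, and the operation is its own inverse. It follows that the $P^\circ$-probability that a transition belongs to $\alpha$ depends only on its initial state. For the initial states $o$ and $x$, this is immediate.

By (4.8), the sum over $\alpha$ of the expression in square brackets there has mean zero under $P^\circ$. The terms involving $e$ telescope to $-Me(x)$. Hence

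$$E^\circ Y=e(x)\,E^\circ M. \tag{4.9}$$

An actual path gives an arrangement when its segments are listed in order of occurrence. Conversely, try to build a path from an arrangement by always taking the next unused segment at the current state. The $x$-list is entered from $o$ exactly $M$ times, so it is used up if and only if its last segment ends at $o$. Given $N_n$, the actual path is therefore uniform on the arrangements with this property.

Averaging over the order of the $x$-list gives $E[\Psi\mid N_n]=E^\circ[\Psi M]/E^\circ M$ for any $\Psi$ that does not depend on that order. Together with (4.9), this yields

$$e(x)-E[Y/M\mid N_n]=\frac{E^\circ[Y;\,M=0]}{E^\circ M}. \tag{4.10}$$

If $M=0$, the two lists consist of loops at $o$ and loops at $x$. The observed graph is connected, so some loop of the first kind and some loop of the second share a state outside $\{o,x\}$. One exchange at that state produces an arrangement with $M=1$. The original can be recovered from the new arrangement and the two transitions used. Thus $P^\circ(M=0)\le T_n^2P^\circ(M=1)$. Since $P^\circ(M=1)/E^\circ M=P(M=1\mid N_n)$, (4.7) and (4.10) give

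$$\big|e(x)-E[Y/M\mid N_n]\big|\le2\Lambda\,P(M=1\mid N_n). \tag{4.11}$$

On the actual path, $M$ is the number of cycles that visit $x$, and $\alpha$ is the union of their tails. Define $F'$ like $F(x)$, but with cycles $2,\dots,n$ in place of $2,\dots,n_0$. On $\{M\ge2\}$, let $i$ be the cycle that supplies the tail, so that

$$F'=[\text{head}_1,\text{tail}_i]+[\text{tail}_1,\text{tail}_i].$$

Average over all permutations of the $M$ nonempty tails. The second term vanishes by antisymmetry, and the first becomes $[\text{head}_1,\alpha]/M$. Now average over the order of the cycles. The result is $[\text{all heads},\alpha]/(nM)$, which equals $Y/M$ because $[\alpha,\alpha]=0$. Hence

$$E[F';\,M\ge2\mid N_n]=E[Y/M;\,M\ge2\mid N_n].$$

Outside $B$, we have $M\ge2$ and $F'=F(x)$. The first claim now follows from (4.7) and (4.11). The second follows because $|U_n|\le2\Lambda$ and $\bar\tau_n\ge1$. ■

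**LEMMA 4.7:** *If $n_0<i\le j\le n$, then for every $x$,*

$$\Big|U_j(x)-E\big[\tau_1\xi_i(x)-D_1W_i(x)+(A_iF)(x)\,\big|\,N_j\big]\Big|\le4H\,E[\Lambda1_B\mid N_j].$$

**PROOF:** Let $y_0,\dots,y_\tau$ be the states of cycle $i$, and let

$$R_k=[\text{cycle }1,\ \text{the part of cycle }i\text{ from step }k\text{ on}].$$

Then $R_\tau=0$ and $R_k-R_{k+1}=\tau_1\delta(y_k,y_{k+1})-D_1$. Summation by parts gives

$$\mu(\tau_1\xi_i-D_1W_i+A_iF-F)(x)=\varphi_x(o)R_0+\sum_{0<k<\tau}\big(\varphi_x(y_k)-\varphi_x(y_{k-1})\big)\big(R_k-F(y_k)\big).$$

Exchanging cycles 1 and $i$ changes the sign of $R_0$, so $E[R_0\mid N_j]=0$.

Fix $k\ge1$, and consider the event that $k<\tau$ and one of cycles $2,\dots,n_0$ visits $y_k$. On this event, exchange the part of cycle $i$ from step $k$ on with the tail that defines $F(y_k)$. The exchange preserves $N_j$, cycle 1, the states $y_0,\dots,y_k$, and the location of the first visit to $y_k$ among cycles $2,\dots,n_0$. It is therefore a probability-preserving involution of the event. It interchanges $R_k$ and $F(y_k)$, so the $k$th summand, restricted to this event, has conditional mean zero.

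These restricted summands can be added over $k$, because their absolute sum is bounded by a polynomial in $T_n$. The remaining summands occur only on $B$, and they have $F(y_k)=0$. By (4.7), their total is at most $4H\Lambda$ in absolute value. Divide by $\mu\ge1$. ■

### 4.3. Completion of the Proof

**PROOF OF THEOREM 4.1:** Let $\zeta=|||Z_n|||$ and $u_j=|||U_j|||/\mu$. By (2.5) and Lemma 4.3,

$$\sqrt{v^*/t}\le2\zeta,\qquad s\le8\zeta\sqrt t. \tag{4.12}$$

Suppose that $n_0\le j-\ell<j\le n$ and $\ell\mu\ge\lambda H$. Let $\bar\xi$, $\bar W$, and $\bar A$ be averages over the block of cycles $j-\ell+1,\dots,j$, and average Lemma 4.7 over this block.

Inside the conditional expectation, condition first on $N_{j-\ell}$ and the block, which together determine $N_j$. This replaces $\tau_1$, $D_1$, and $F$ by $\bar\tau_{j-\ell}$, $\bar D_{j-\ell}$, and $U_{j-\ell}$. Also, $E[\bar\xi\mid N_j]=Z_j$ by exchangeability. Thus

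$$U_j-\mu Z_j=E\big[(\bar\tau_{j-\ell}-\mu)\,\bar\xi-\bar D_{j-\ell}\bar W+\bar AU_{j-\ell}\,\big|\,N_j\big]+\mathcal R, \tag{4.13}$$

where $|||\mathcal R|||\le Ct^{-2}s$ by Lemma 4.5.

In each of the three products in (4.13), the two factors are independent. Since $j-\ell\ge n/2$,

$$\|\bar\tau_{j-\ell}-\mu\|_2\le\mu\sqrt{8/K},\qquad\|\bar D_{j-\ell}\|_2\le\mu s\sqrt{2/t}.$$

Removing terms from a sum of independent centered vectors cannot increase its norm. Hence $|||\bar\xi|||\le(n/\ell)\zeta$ and $|||Z_j|||\le2\zeta$. Lemma 4.4 and (4.12) now give the recursion

$$|||U_j/\mu-Z_j|||\le\frac{Cn}{\ell\sqrt K}\,\zeta+C\sqrt{\frac{\lambda H}{\ell\mu}}\,(\zeta+u_{j-\ell}). \tag{4.14}$$

We first use short blocks. Take $\ell=\lceil C_2\lambda H/\mu\rceil$, where the absolute constant $C_2\ge1$ makes the coefficient of $u_{j-\ell}$ at most $1/2$. Since $n/\ell\le K/\lambda$,

$$u_j\le\tfrac12u_{j-\ell}+C\zeta\sqrt{K/\lambda}.$$

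Lemma 4.5 and (4.12) give $u_j\le2\|\Lambda\|_2\le Ct^{11}\zeta$ for $n_0\le j\le n$. Because $\ell\mu\le(C_2+2)\lambda H$, the recursion can be iterated at least $cK/\lambda$ times from any $j\ge3n/4$. By (4.2), this number exceeds $11\log_2t$. Therefore

$$u_j\le C\zeta\sqrt{K/\lambda},\qquad 3n/4\le j\le n.$$

We next use two long blocks, with $\ell=\lfloor n/8\rfloor$. Applying (4.14) at $j=n-\ell$ gives $u_{n-\ell}\le C\zeta$. Applying it again at $j=n$, and using $\lambda\le\log t$, gives

$$|||U_n/\mu-Z_n|||\le C\zeta\sqrt{\lambda/K}\le C\varepsilon\zeta. \tag{4.15}$$

Outside $B$, the event $\Omega$ holds and $|\bar\tau_n/\mu-1|\le C_1\varepsilon\le1/2$. There we write

$$\mathcal E_n-Z_n=\frac{\bar\tau_n(\hat h-h)-U_n}{\bar\tau_n}+\frac\mu{\bar\tau_n}\Big(\frac{U_n}\mu-Z_n\Big)+\Big(\frac\mu{\bar\tau_n}-1\Big)Z_n.$$

Restricted to $B^c$, the first term has norm at most $Ct^{-3}s$, by Lemmas 4.5 and 4.6. The other two have norm at most $C\varepsilon\zeta$, by (4.15) and the bound on $\bar\tau_n$. On $B$, we have $|\mathcal E_n-Z_n|\le C\Lambda$, which contributes at most $Ct^{-3}s$. In view of (4.12),

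$$|||\mathcal E_n-Z_n|||\le C\varepsilon\zeta.$$

Since $Z_n(o)=0$, we have $\zeta\le\sqrt{v^*/t}$ in the first norm and $\zeta\le\|\operatorname{sp}(Z_n)\|_2$ in the second. This proves both parts, and (4.1) follows from (2.5). ■

*Remark 4.8:* Policy improvement compares two actions through $\nu h-\nu'h$, where $\nu$ and $\nu'$ are their next-state distributions. This quantity is an average of differences $h(x)-h(x')$. Part 1 therefore gives (4.1) for it as well, with $v(x,x')$ replaced by

$$\sum_y\pi(y)\sigma^2(y)\Big[\sum_x(\nu-\nu')(x)\,m(x,y)\Big]^2 .$$

## 5. A LOWER BOUND

The Cramér–Rao bound does not constrain biased estimators, and the usual local minimax theorem concerns a fixed chain as $n\to\infty$. In this section, we give a lower bound for all estimators at the run lengths of Theorem 4.1.

Assume that $v^*>0$, and choose $x,x'$ with $v(x,x')=v^*$. Put

$$a(y,z)=(\varphi_x-\varphi_{x'})(y)\,\delta(y,z),\qquad p_\theta(y,z)=p(y,z)\,(1+\theta a(y,z)),$$

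and let $b$ be the largest value of $|a|$ over possible transitions. For $|\theta|b<1$, the matrix $P_\theta$ is stochastic and has the same support as $P$. A subscript $\theta$ will refer to this chain.

**THEOREM 5.1:** *Suppose that $t\ge C_0H\log(2H)$. For $R\ge1$, let*

$$\theta_0=\frac R{\sqrt{tv^*}},\qquad\eta=\frac1{R^2}+\frac{Rb}{\sqrt{tv^*}}+R^2\sqrt{\frac Ht}.$$

*There are absolute constants $c$ and $C$ such that, if $\eta\le c$, every estimator $Y$ based on the $n$ cycles satisfies*

$$\sup_{|\theta|\le\theta_0}E_\theta\Big[\big(Y-h_\theta(x)+h_\theta(x')\big)^2;\ \Omega\Big]\ge(1-C\eta)\,\frac{v^*}t.$$

*For these $\theta$, the Kullback–Leibler divergence of the law of the run from its law under $P$ is at most $16R^2$.*

**PROOF:** Let $L$ be the likelihood ratio of one cycle under $P_\theta$ relative to $P$. Since $1+u\le e^u$, part 3 of Lemma 4.2 gives

$$EL^2\le E\exp\Big(2\theta\sum_{k<\tau}a(X_k,X_{k+1})\Big)\le e^{16R^2/n}.$$

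The likelihood ratio of the whole run thus has second moment at most $e^{16R^2}$, which proves the divergence bound. Since $n\ge K/2$ and $\eta$ is small, we also have $\operatorname{var}L\le CR^2/n$. For any square-integrable function $G$ of one cycle, it follows that

$$|E_\theta G-EG|\le CR\sqrt{\operatorname{var}(G)/n}. \tag{5.1}$$

Let $\kappa=R/\sqrt K$, so that $\kappa\le R\kappa\le\eta$. By (5.1) and Lemma 4.2, for $f\ge0$,

$$\Big|E_\theta\sum_{k<\tau}f(X_k)-\mu\,\pi f\Big|\le C\kappa\mu\,\pi f. \tag{5.2}$$

In particular, $E_\theta\tau\ge\mu/2$. Since $g_\theta-g=E_\theta D_1/E_\theta\tau$, (5.1) gives $|g_\theta-g|\le CRs/\sqrt t$.

Put $e=h_\theta-h$. Under $P_\theta$, the quantity $\delta(y,z)-(g_\theta-g)+e(z)-e(y)$ has conditional mean zero given $y$. Weight it by the functions $\varphi$ and sum over a cycle. This gives

$$e=E_\theta\xi_1-(g_\theta-g)E_\theta W_1+E_\theta A_1e.$$

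By (5.1) and Lemma 4.4 with $\ell=1$, the three terms on the right have maximum norms at most

$$CR\sqrt{v^*/t},\qquad CR\kappa\sqrt{v^*/t},\qquad C\kappa\max|e|.$$

Hence $\max|e|\le CR\sqrt{v^*/t}$ and $\max|e-E_\theta\xi_1|\le C\eta\sqrt{v^*/t}$.

Now let $f(y)=\sum_zp(y,z)a(y,z)^2$, so that $\pi f=v^*$. Then

$$E_\theta[\xi_1(x)-\xi_1(x')]=\frac\theta\mu\,E_\theta\sum_{k<\tau}f(X_k).$$

Combining this with (5.2), we obtain

$$|e(x)-e(x')-\theta v^*|\le C\eta\sqrt{v^*/t}. \tag{5.3}$$

The Fisher information of the run at $\theta$ is at most

$$\frac n{1-\theta_0b}\,E_\theta\sum_{k<\tau}f(X_k)\le(1+C\eta)\,tv^*.$$

The van Trees inequality [10], with a squared-cosine prior, states that if the information of a smooth family is at most $J$ on $[-\theta_0,\theta_0]$, then every estimator of $\theta$ has maximal mean squared error at least $1/(J+10/\theta_0^2)$. Redefine $Y=h(x)-h(x')$ outside $\Omega$, and apply the inequality to $(Y-h(x)+h(x'))/v^*$. By (5.3), the maximal root mean squared error of $Y$ is at least $(1-C\eta)\sqrt{v^*/t}$.

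It remains to discard $\Omega^c$. By (2.3) and the Cauchy–Schwarz inequality,

$$P_\theta(\Omega^c)\le\big(e^{16R^2}Se^{-K/2}\big)^{1/2}\le e^{-K/8}.$$

This event therefore contributes at most $CRe^{-K/16}\sqrt{v^*/t}\le C\eta\sqrt{v^*/t}$ to the root mean squared error. ■

*Remark 5.2:* Consider any sequence of chains, rewards, and run lengths for which

$$\frac t{H\log(2H)}\to\infty\qquad\text{and}\qquad\frac{b^2}{tv^*}\to0.$$

The second requirement is a Lindeberg-type condition: each transition has a negligible effect on $Z_n(x)-Z_n(x')$ relative to its standard deviation. Letting $R\to\infty$ slowly, we see that Theorems 4.1 and 5.1 both give $(1+o(1))v^*/t$. In the example of Section 3, $b^2/(tv^*)\le1/n$, so both requirements hold whenever $n/\log S\to\infty$.

## 6. RUN LENGTHS FOR POLICY ITERATION

We return to an MDP with finite state and action spaces in which every decision rule induces an irreducible chain. Let $g^*$ be the optimal gain. As in [9], the improvement step uses the exact transition probabilities. Given the estimate $\hat h$ for the current rule $d$, it selects in each state an action that maximizes

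$$r(x,a)+\sum_yp(y\mid x,a)\,\hat h(y). \tag{6.1}$$

If $\Omega$ fails, the current rule is retained.

Call a step *correct* if $\Omega$ holds and every maximizer of (6.1) is also a maximizer when $\hat h$ is replaced by $h$. Let $\Delta$ be the smallest positive amount by which an action falls short of that exact maximum, with $\Delta=\infty$ if none does. All quantities below refer to the chain induced by $d$.

**COROLLARY 6.1:** *Suppose that $t\ge C_0H\log(2H)\log(2S)$, and let*

$$\omega=\frac{v^*\log(2S)}t+\Big(\frac{H\operatorname{sp}(h)\log(2S)}t\Big)^2.$$

*1. The probability that the step is not correct is at most $Se^{-t/(2H)}+C\omega/\Delta^2$.*

*2. If $g<g^*$, the probability that $\Omega$ holds and $d$ maximizes (6.1) in every state is at most $C\omega/(g^*-g)^2$.*

**PROOF:** Apply part 3 of Lemma 4.2 to $\varphi_x(y)\delta(y,z)$, with $w=v^*$ and $b=H\operatorname{sp}(h)$. Since $t\ge H\log(2S)$, (4.3) gives $E\operatorname{sp}(Z_n)^2\le C\omega$. Theorem 4.1 then gives $E\operatorname{sp}(\mathcal E_n)^2\le C\omega$.

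Replacing $h$ by $\hat h$ changes a comparison of two actions by at most $\operatorname{sp}(\hat h-h)$. On $\Omega$, an incorrect step thus requires $\operatorname{sp}(\mathcal E_n)\ge\Delta$.

If $d$ maximizes (6.1) everywhere, then for every rule $d'$,

$$r_{d'}+P_{d'}h\le h+\big(g+\operatorname{sp}(\hat h-h)\big)1.$$

Averaging under the stationary distribution of an optimal $d'$ shows that $\operatorname{sp}(\mathcal E_n)\ge g^*-g$. Both claims follow from Markov's inequality. ■

By [9, Thm. 4.2], SBPI with independent simulations is almost surely absorbed in the set of optimal rules if the probabilities of an incorrect step, maximized over $d$, are summable. Part 1 shows that $\sum_j1/n_j<\infty$ suffices when iteration $j$ uses $n_j$ cycles, and it makes the dependence on the chain explicit at each iteration. Part 2 bounds the chance that a repeated rule falsely suggests that the algorithm should stop.

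## 7. CONCLUSIONS

We have shown that the empirical solution of the AEE reaches the information bound, for the hardest pair of states, once the mean run length is large compared with $H\log(2H)$. The guarantee holds on the event that every state is visited, and it is uniform over finite irreducible chains and rewards. Under the condition in Remark 5.2, no estimator based on the same run can improve on that value by a fixed factor throughout a small neighborhood of the chain. For single-path simulation, this answers the question of which estimator to use.

Some questions remain. The remainder in (4.1) is measured against $v^*$, so we do not obtain the exact constant for pairs whose variance is much smaller. We do not know whether $H\log(2H)$ can be replaced by the mean cover time for every chain, or whether the extra logarithm in part 2 of Theorem 4.1 is needed. Finally, the lower bound does not apply to methods that restart the chain or couple several paths, such as the first two estimators of [9].
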